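\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Wi}{\mathit{Wi}}

\title{Necessary and Sufficient Conditions for Energy-Based Kernel Embedding of Viscoelastic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

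\begin{document}
\maketitle

\begin{abstract}
A distance between flow snapshots is easiest to interpret when it is tied to the energy of the flow.
Otto, Oishi, Amaral, Brunton and Kutz embedded viscoelastic states in a reproducing kernel Hilbert space whose squared norm is the mechanical energy, assuming that the elastic energy is a series of trace powers with nonnegative coefficients.
We weaken this hypothesis and strengthen the conclusion.
The powers may be replaced by any convex profiles satisfying one scalar inequality.
The resulting kernel reproduces the energy exactly, and its squared distance is comparable to the relative energy of any two states, with constants independent of the dimension and the flow parameters.
For energies depending on the trace of the conformation tensor, the scalar inequality is also necessary.
When the distance estimate is not required, we characterize all stress models that admit an injective energy-compatible kernel, and all those that admit linear reconstruction, with the optimal reconstruction constant.
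The results cover worm-like chains, the FENE-P free energy, and Phan-Thien--Tanner models with arbitrary extensibility parameter.
\end{abstract}

\noindent\textit{Keywords: viscoelastic flow, kernel method, relative energy, Jensen gap, reverse H\"older inequality, principal component analysis}

\section{Introduction}

Any method that compresses or classifies flow data must decide when two snapshots are close.
For an incompressible Newtonian fluid, kinetic energy answers two questions at once.
It gives the size of one state, and through the parallelogram law it gives the distance between two.
Rowley et al.\ \cite{Rowley} carried energy-based inner products over to compressible flow.
Kernel Principal Component Analysis (KPCA) \cite{Scholkopf} allows non-quadratic energies to be treated as well, because it only needs an inner product after the states are mapped into a Reproducing Kernel Hilbert Space (RKHS).

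In viscoelastic flow, the Oldroyd-B energy is quadratic in the velocity and the square root of the conformation tensor \cite{Balci}, and these variables have been used for modal analysis \cite{Wang}.
The closest work to ours is that of Otto et al.\ \cite{Otto}, who treated nonlinear stress models.
Their main theorem produces a kernel whose diagonal is the energy whenever the elastic energy density is a series of trace powers with nonnegative coefficients.
This leaves two issues open.
First, the series condition is only sufficient, and it fails for some standard energies.
Second, the diagonal of a kernel determines only distances to the origin, whereas learning algorithms use distances between snapshots.

The parallelogram law suggests comparing two states by the energy that is lost when they are averaged. This loss is a Jensen gap.
Chen et al.\ \cite{Chen} determined when the square root of a scalar Jensen gap is exactly a metric, and Acharyya et al.\ \cite{Acharyya} related exact Hilbert embeddings to conditional positive definiteness.
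Exact embeddings fail for important matrix energies \cite{Sra,Zhang}.
Comparisons up to constants are familiar from equations with Orlicz growth, where a radial rescaling yields the so-called natural distance \cite{Diening,Gazca}.
That theory assumes $r\omega''(r)\asymp\omega'(r)$ for the energy profile $\omega$, which excludes both finite extensibility and exponential growth.

In this paper we determine which radial energies admit a Hilbert embedding that reproduces the energy exactly and the Jensen gap up to constants.
The criterion is a one-dimensional inequality of weak reverse H\"older type.
Taking sums of such energies gives Theorem~\ref{thm:main}, which covers every model in \cite[Theorem~1]{Otto} and adds a two-sided estimate for all distances.
By more elementary arguments, Theorems~\ref{thm:all} and~\ref{thm:rec} give necessary and sufficient conditions for injectivity and for linear reconstruction, with no structural assumption on the stress model.
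We close with three energies that our results cover and that have no series representation of the kind required in \cite{Otto}.

\section{Stress models and relative energies}

We use the setting of \cite{Otto}.
A state $\bq=(\bu,\bc)$ on $\Omega\subset\R^d$ consists of a velocity field and a conformation tensor field.
The latter takes values in a Borel set $\cD$ of positive semidefinite $d\times d$ matrices.
A stress model $\bs$ on $\cD$ defines the density $h(\bc)=-\Wi\,\tr\bs(\bc)+\mathrm{const}$, where the constant is $d$ for the standard models, and the energy
\[
 \cE(\bq)=\frac12\int_\Omega\big[|\bu|^2+\theta h(\bc)\big],
 \qquad \theta=\frac{1-\beta}{\mathit{Re}\,\Wi}>0 .
\]
Here $\beta$ is the viscosity ratio, and $\mathit{Re}$ and $\Wi$ are the Reynolds and Weissenberg numbers.
We allow any Borel function $h:\cD\to\R$, so free energies are included.
The state space $\cF$ consists of the measurable states with $\bu\in L^2$ and $h(\bc)\in L^1$, modulo equality almost everywhere.
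We assume $0<|\Omega|<\infty$; finiteness is used only when we test with constant states, and never to construct a kernel.
Matrices carry the Frobenius norm.

A \emph{profile} is an even continuous function $\omega:(-R,R)\to[0,\infty)$, where $0<R\le\infty$.
For vectors $x,y$ of length less than $R$ in a Euclidean space, which may be $\R$, its Jensen gap is
\[
 J_\omega(x,y)=\omega(|x|)+\omega(|y|)-2\omega\big(|x+y|/2\big).
\]
We consider densities given by a finite or convergent countable sum
\begin{equation}\label{eq:sum}
 h(\bc)=\sum_i\omega_i\big(|f_i(\bc)|\big),
\end{equation}
where $\omega_i$ is a profile on $(-R_i,R_i)$ and $f_i$ is a Borel map from $\cD$ into a Euclidean space with $|f_i|<R_i$.
The \emph{relative energy} associated with this representation is
\[
 \cJ(\bq_1,\bq_2)=\int_\Omega\Big[\tfrac12|\bu_1-\bu_2|^2
 +\theta\sum_iJ_{\omega_i}\big(f_i(\bc_1),f_i(\bc_2)\big)\Big].
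\]

The principal case is a \emph{trace model},
\begin{equation}\label{eq:trace}
 h(\bc)=\omega\big(\sqrt{\tr\bc}\big)=\omega\big(|\sqrt{\bc}|\big),
 \qquad \cD=\{\bc\succeq0:\tr\bc<R^2\},
\end{equation}
for which we always use the single map $f(\bc)=\sqrt{\bc}$.
Then
\[
 \cJ(\bq_1,\bq_2)=2\cE(\bq_1)+2\cE(\bq_2)-4\cE(\bar{\bq}),
\]
where $\bar{\bq}$ is obtained by averaging $\bu$ and $\sqrt{\bc}$.
The Oldroyd-B, FENE-CR, FENE-P and both Phan-Thien--Tanner (PTT) models are trace models.
The Giesekus density $|\sqrt{\bc}|^2+\alpha|\bc-\bI|^2$ is a two-term sum \eqref{eq:sum}.

\section{Reproducing kernels based on relative energy}

A positive-definite kernel $k$ on $\cF$ determines an RKHS $\cH$ and a feature map $\Phi:\cF\to\cH$ with $k(\bq_1,\bq_2)=\langle\Phi(\bq_1),\Phi(\bq_2)\rangle$ \cite{Aronszajn}.
We write $d_k(\bq_1,\bq_2)=\|\Phi(\bq_1)-\Phi(\bq_2)\|$.
As in \cite{Otto}, the kernel is \emph{energy-compatible} if $k(\bq,\bq)=\cE(\bq)$ for all $\bq$, and \emph{injective} if $\Phi$ is injective.

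Any Borel map $\varphi$ from $\cD$ into a separable Hilbert space $H$ with $|\varphi|^2=h$ gives an energy-compatible kernel
\begin{equation}\label{eq:local}
 k(\bq_1,\bq_2)=\frac12\int_\Omega\big[\bu_1\cdot\bu_2+\theta\langle\varphi(\bc_1),\varphi(\bc_2)\rangle\big].
\end{equation}
We call such kernels \emph{local}.
For them we identify $\Phi(\bq)$ with $2^{-1/2}(\bu,\sqrt\theta\,\varphi(\bc))$, and $\cH$ with the closed span of these fields in $L^2(\Omega;\R^d\oplus H)$.
If $\varphi$ is injective, then so is $k$.

Theorem~1 of \cite{Otto} constructs a local kernel under the hypothesis
\begin{equation}\label{eq:series}
 h(\bc)=\sum_{i,p\ge0}a_{i,p}\big[\tr\big(f_i(\bc)^2\big)\big]^p,\qquad a_{i,p}\ge0,
\end{equation}
where the $f_i$ are scalar functions applied to the eigenvalues of $\bc$.
This is \eqref{eq:sum} with the monomial profiles $a_{i,p}r^{2p}$.
We replace the monomials by the following class.
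For $K\ge1$, a profile is \emph{$K$-admissible} if it is convex and
\begin{equation}\label{eq:adm}
 J_\omega(s,r)+\Big(\sqrt{\omega(r)}-\sqrt{\omega(s)}\Big)^2
 \le K\Big(\int_s^r\sqrt{\omega''(a)}\,da\Big)^2
 \qquad(-R<s<r<R).
\end{equation}
Here $\omega''$ is the pointwise second derivative, which exists almost everywhere.
Our main result is the following.

\begin{theorem}\label{thm:main}
(a) Suppose that $h$ has the form \eqref{eq:sum} and that every $\omega_i$ is $K$-admissible.
Then there is a local kernel $k$ such that, for all states in $\cF$,
\begin{equation}\label{eq:two}
 k(\bq,\bq)=\cE(\bq),\qquad
 C^{-1}\cJ(\bq_1,\bq_2)\le d_k(\bq_1,\bq_2)^2\le C\,\cJ(\bq_1,\bq_2),
\end{equation}
where $C\ge1$ depends only on $K$.
The kernel is injective if, for some $i$, the profile $\omega_i$ is strictly convex and $f_i$ is injective.
Its map $\varphi$ is continuous if $h$ and all the $f_i$ are continuous.

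(b) Conversely, let $d\ge2$ and consider a trace model \eqref{eq:trace} with an arbitrary profile $\omega$.
If some positive-definite kernel on $\cF$, local or not, satisfies \eqref{eq:two} with $C\ge1$, then $\omega$ is $9C^2$-admissible.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
The construction is explicit.
For one profile and vectors $x=re$, $y=se'$ with $|e|=|e'|=1$, the pointwise kernel is
\[
 \gamma^2\Big[\nu\,x\cdot y+\int_0^r\!\!\int_0^s\min\{\omega''(a),\omega''(b)\}\,db\,da
 +\sum_j\alpha_j(r)\alpha_j(s)\exp\Big(-\frac{r_j}{\ell_j}|e-e'|^2\Big)\Big]+\zeta(x)\zeta(y).
\]
The double integral measures changes in stretch.
The Gaussian terms measure changes in direction, with one term for each doubling of $\omega'$.
The first term permits linear reconstruction, and the last makes the diagonal exact.
All coefficients are defined in the appendix.

Admissibility often follows from a simple test, also proved in Appendix~\ref{app:main}.

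\begin{proposition}\label{prop:test}
A convex $C^1$ profile whose derivative is convex on $[0,R)$ is $1$-admissible.
\end{proposition}

The test applies to every monomial $ar^{2p}$ with $a\ge0$.
Hence every density \eqref{eq:series} has a kernel satisfying \eqref{eq:two} with one absolute constant $C$.
This kernel is injective as soon as some $a_{i,p}>0$ with $p\ge1$ has $f_i$ injective.
The further condition in \cite{Otto}, that $p$ be odd or $f_i$ nonnegative, is not needed.

\begin{remark}
Smoothness and strict convexity do not imply admissibility.
For $\omega(r)=\sqrt{1+r^2}$, the integral of $\sqrt{\omega''}$ over $\R$ is finite while $J_\omega(-r,r)$ is unbounded.
For $d\ge2$, no kernel satisfies \eqref{eq:two} for this trace model.
\end{remark}

If we ask only for energy compatibility and injectivity, then all densities can be classified.

\begin{theorem}\label{thm:all}
(a) An injective energy-compatible kernel on $\cF$ exists if and only if $h\ge0$ and $h$ has at most one zero.
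It can then be chosen local, with the $d(d+1)/2+1$ features
\begin{equation}\label{eq:elem}
 \varphi(\bc)=\Big(\frac{h(\bc)}{1+\tr\bc}\Big)^{1/2}\big(1,\sqrt{\bc}\big).
\end{equation}

(b) Suppose that the sets $\{\bc\in\cD:h(\bc)\le t\}$ are compact.
Then every local kernel with $\varphi$ continuous and injective makes $(\cF,d_k)$ a complete separable metric space.
\end{theorem}

The proof is in Appendix~\ref{app:rest}.

\begin{remark}
Completeness is asserted in \cite[Theorem~2]{Otto} under \eqref{eq:series} and the injectivity condition alone, but a further hypothesis is needed.
Take $f(\lambda)=\lambda/(1+\lambda)$ and $h(\bc)=\tr(f(\bc)^2)$ on all positive semidefinite matrices, so that the kernel of \cite{Otto} has $\varphi=f$.
The constant states $(0,n\bI)$ form a Cauchy sequence, and a limit would have to satisfy $f(\bc)=\bI$.
The six models treated there have compact sublevel sets and are unaffected.
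\end{remark}

\begin{example}
For the \textbf{PTT} models, with $t=\tr\bc$, the densities are
\[
 h=t+\varepsilon(t-d)^2\qquad\text{and}\qquad h=t+(t-d)\big(e^{\varepsilon(t-d)}-1\big).
\]
The kernels in \cite{Otto} require $\varepsilon\le1/(2d)$ and $\varepsilon\le1/d$, respectively.
Both densities satisfy $h\ge t$ for every $\varepsilon\ge0$.
Thus $\varphi=(\sqrt{\bc},\sqrt{h-t})$ gives an injective energy-compatible kernel with a complete metric for every $\varepsilon\ge0$.

The two thresholds are instead exactly the thresholds for \eqref{eq:two} when $d\ge2$.
Up to them, $\omega$ is a power series in $r^2$ with nonnegative coefficients \cite[Examples~5 and~6]{Otto}, so Proposition~\ref{prop:test} applies.
Beyond them $\omega$ is not convex, because $\omega''(0)$ equals $2(1-2\varepsilon d)$ and $2e^{-\varepsilon d}(1-\varepsilon d)$, respectively.
\end{example}

\section{Reconstructing fields from their embeddings}

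Let $f$ be a Borel map from $\cD$ into a Euclidean space.
A kernel \emph{reconstructs $f$} if there is a bounded linear operator $\cR$ from $\cH$ into $L^2$ with $\cR\Phi(\bq)=f(\bc)$ for all $\bq\in\cF$.
Every local kernel recovers $\bu$ in the same way.
The results of this section are proved in Appendix~\ref{app:rest}.

\begin{theorem}\label{thm:rec}
Let $h\ge0$, let $f\not\equiv0$, and put $\delta=\inf_{f(\bc)\ne0}h(\bc)/|f(\bc)|^2$.
An energy-compatible kernel reconstructing $f$ exists if and only if $\delta>0$.
Every such kernel has $\|\cR\|^2\ge2/(\theta\delta)$, and equality holds for the local kernel with
\begin{equation}\label{eq:opt}
 \varphi=\big(\sqrt\delta\,f,\ \sqrt{h-\delta|f|^2}\big).
\end{equation}
Among the local kernels attaining equality, this one gives the smallest distance between every pair of states.
\end{theorem}

Storing the non-quadratic part of an energy in a square-root variable is a familiar device in time discretization \cite{Yang}.
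Theorem~\ref{thm:rec} shows that it is optimal for the present problem.
Under \eqref{eq:series} with $f=f_i^{\otimes p}$ we have $\delta\ge a_{i,p}$.
The kernel \eqref{eq:opt} then recovers the pair $(\bu,f(\bc))$ with squared operator norm at most $\max\{2,2/(\theta a_{i,p})\}$.
The corresponding bound in \cite[Corollary~1]{Otto} is $2d+2d^{2p}/(\theta a_{i,p})$.

A linear reconstruction from truncated principal components can leave $\cD$, for instance by exceeding the extensibility limit.
The kernel of Theorem~\ref{thm:main} also allows a reconstruction that stays in $\cF$ and is accurate in relative energy.
Let $\mu$ be a Borel probability measure on $(\cF,d_k)$ with finite mean energy.
Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance $\int\Phi\otimes\Phi\,d\mu$, and let $\Pi_n$ be the orthogonal projection onto its first $n$ eigenvectors.

\begin{proposition}\label{prop:kpca}
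The kernel of Theorem~\ref{thm:main}(a) reconstructs each $f_i$ for which $\operatorname{ess\,inf}\omega_i''>0$.
If $h$ and all the $f_i$ are continuous and $h$ has compact sublevel sets, then for each $\bq\in\cF$ there is a state $\hat{\bq}\in\cF$ minimizing $\|\Phi(\hat{\bq})-\Pi_n\Phi(\bq)\|$.
It satisfies
\[
 \cJ(\bq,\hat{\bq})\le4C\big(\cE(\bq)-\|\Pi_n\Phi(\bq)\|^2\big),
\]
and the $\mu$-average of the right side is $4C\sum_{j>n}\sigma_j^2$.
\end{proposition}

\section{Case studies: energies without a series representation}

The functions $f_i$ in \eqref{eq:series} are arbitrary, so the failure of one expansion does not rule out another.
In each of the following cases we exclude all of them.

\begin{example}
For a \textbf{worm-like chain}, we use the force law of Marko and Siggia \cite{Marko} with a Peterlin closure:
\[
 \bs(\bc)=-\frac{h_1\bc-\bI}{\Wi},\qquad
 h_1=\frac{2}{3z}\Big[\frac1{4(1-z)^2}-\frac14+z\Big],\qquad z=\frac{\sqrt{\tr\bc}}{L}<1 .
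\]
With the usual constant $d$, this is the trace model with
\[
 \omega(r)=r^2+\sum_{n\ge1}\frac{n+2}{6L^n}|r|^{n+2},\qquad|r|<L .
\]
This profile passes the test in Proposition~\ref{prop:test}, has $\omega''\ge2$, and blows up at $L$.
We obtain an injective kernel that satisfies \eqref{eq:two} uniformly in $L$, has a complete metric, and reconstructs $\sqrt{\bc}$.

Suppose that \eqref{eq:series} held with $d=3$.
Since $h(0)=0$, every term with $a_{i,p}>0$ has $p\ge1$ and $f_i(0)=0$.
Let $H_m$ be the value of $h$ at a matrix with $m$ eigenvalues equal to $t$ and the others zero.
Then $H_m=\sum a_{i,p}m^pf_i(t)^{2p}$.
As $3^p-3\cdot2^p+3\ge0$ for integers $p\ge1$, we get $H_3-3H_2+3H_1\ge0$.
However, for small $t>0$,
\[
 H_3-3H_2+3H_1=\frac{3\sqrt3-6\sqrt2+3}{2L}\,t^{3/2}+O(t^2)<0 .
\]
\end{example}

\begin{example}
For a \textbf{softening power law}, take the trace model with $\omega(r)=|r|^m$ and $1<m<2$.
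On $[s,r]$, put $\rho=\max\{|s|,|r|\}$.
Then $\omega''\ge m(m-1)\rho^{m-2}$ on this interval.
Also $\omega'(r)-\omega'(s)\le4m\rho^{m-2}(r-s)$, as one sees by treating $r-s\ge\rho/2$ and $r-s<\rho/2$ separately.
Since $J_\omega(s,r)\le\frac12(r-s)(\omega'(r)-\omega'(s))$ and $|(\sqrt\omega)'|$ is a constant multiple of $\sqrt{\omega''}$, the profile is admissible and Theorem~\ref{thm:main} applies.

For $d\ge2$, define $H_0,H_1,H_2$ as in the previous example.
Convexity of the powers in \eqref{eq:series} would give $H_0+H_2\ge2H_1$.
This fails for $(\tr\bc)^{m/2}$, whatever constant is added.
\end{example}

\begin{example}
The \textbf{FENE-P free energy} (see \cite{Hu}) is
\[
 h(\bc)=G(\tr\bc)-\log\det\bc-h_*,\qquad G(t)=-L^2\log(1-t/L^2),
\]
on $\cD=\{\bc\succ0:\tr\bc<L^2\}$.
We choose $h_*$ so that $h$ vanishes at its minimizer $\bc_*=\lambda\bI$, where $\lambda=L^2/(L^2+d)$.
The sublevel sets are compact.
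The Hessian of $-\log\det$ is at least $L^{-4}$ on $\cD$, so $h\ge|\bc-\bc_*|^2/(2L^4)$.
Theorems~\ref{thm:all} and~\ref{thm:rec} give an injective energy-compatible kernel with a complete metric that reconstructs $\bc-\bc_*$.

Let $d\ge2$ and suppose that \eqref{eq:series} held.
Every term with $a_{i,p}>0$ would have $p\ge1$ and $f_i(\lambda)=0$.
With $E_1,E_2$ the first two diagonal matrix units, superadditivity of the powers would give
\[
 h(\bc_*+tE_1)+h(\bc_*-tE_2)-h(\bc_*+tE_1-tE_2)\le0
\]
for small $t>0$.
But the left side equals $G(d\lambda+t)+G(d\lambda-t)-2G(d\lambda)>0$.
\end{example}

\section{Discussion}

We have separated three requirements on an energy-compatible kernel and found the condition for each.
Injectivity needs only a nonnegative density with at most one zero.
Linear reconstruction of a field needs the density to dominate a multiple of its square.
For trace models, distances comparable to the relative energy need exactly convexity and the inequality \eqref{eq:adm}.
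None of the three requires a series expansion.

Several questions remain.
The converse in Theorem~\ref{thm:main} is limited to trace models, and we have no analogous criterion for general convex functions of $\sqrt{\bc}$.
For sums of several profiles, the relative energy depends on the chosen representation.
The constants in our proof are large, and we have not tested the kernels on simulation data.
Finding the smallest $C$ for a given spring law would be a useful next step.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:test}}\label{app:main}

Let $\omega$ be a convex profile.
Write $w=\omega''$, $w(S)=\int_Sw$ and $v(r)=\omega(r)-\omega(0)$.
For $I=[s,r]\subset(-R,R)$, let $t_I(a)=\operatorname{dist}(a,\R\setminus I)$.
Integration by parts gives
\begin{equation}\label{eq:tent}
 J(I):=J_\omega(s,r)=\int t_I\,d\omega',
\end{equation}
where the measure $d\omega'$ is the distributional second derivative.
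For a Borel set $S$ with compact closure in $(-R,R)$, define $\Gamma_S\in L^2(0,\infty)$ and $M(S)$ by
\begin{equation}\label{eq:M}
 \Gamma_S(\lambda)=|\{a\in S:w(a)>\lambda\}|,\qquad
 M(S)=\|\Gamma_S\|^2=\iint_{S\times S}\min\{w(a),w(b)\}\,da\,db .
\end{equation}
The map $S\mapsto\Gamma_S$ is additive on essentially disjoint sets.

In Lemmas~\ref{lem:line}--\ref{lem:embed} the profile is $K$-admissible, and the constants implicit in $\lesssim$ and $\asymp$ depend only on $K$.
The first lemma treats radial displacements.
Its absorption step is modeled on the self-improvement of weak reverse H\"older inequalities \cite{Iwaniec}.

\begin{lemma}\label{lem:line}
The derivative $\omega'$ is locally absolutely continuous, and every compact interval $I\subset(-R,R)$ satisfies
\begin{equation}\label{eq:JM}
 \tfrac14M(I)\le J(I)\le1200K^2M(I).
\end{equation}
Moreover, for $0\le s<r<R$,
\begin{equation}\label{eq:root}
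 \big(\sqrt{\omega(r)}-\sqrt{\omega(s)}\big)^2\le72K\,J([s,r]).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:adm} and Cauchy--Schwarz, $J(I)\le K|I|w(I)$.
For $I=[a-\epsilon,a+\epsilon]$ this reads
\[
 \epsilon^{-2}\int t_I\,d\omega'\le4K\,\frac{w(I)}{2\epsilon}.
\]
As functions of $a$, the two sides are mollifications of $d\omega'$ and $4Kw$.
Letting $\epsilon\to0$ gives $d\omega'\le4Kw\,da$.
Thus $d\omega'$ has no singular part, and $d\omega'=w\,da$.

Since $|\{a\in I:t_I(a)\le\tau\}|\le2\tau$, every Borel set $U\subset I$ satisfies
\[
 \int_Ut_I\ge\int_0^\infty(|U|-2\tau)_+\,d\tau=|U|^2/4 .
\]
Taking $U=I\cap\{w>\lambda\}$ and integrating in $\lambda$ gives the first inequality in \eqref{eq:JM}.

For the second, use $\sqrt{\xi\xi'}\le\frac\epsilon2(\xi+\xi')+\frac1{2\epsilon}\min\{\xi,\xi'\}$, valid for $\xi,\xi'\ge0$ and $\epsilon>0$.
With \eqref{eq:adm}, it gives for every compact interval $P$
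\begin{equation}\label{eq:absorb}
 J(P)\le K\epsilon|P|w(P)+\frac K{2\epsilon}M(P).
\end{equation}
Write $t=t_I$, and for $x$ in the interior of $I$ let $P_x=[x-t(x)/2,\,x+t(x)/2]$.
The function $t$ is $1$-Lipschitz.
Hence $a\in P_x$ implies $\frac23t(a)\le t(x)\le2t(a)$ and $|x-a|\le t(a)$.
Likewise, $|x-a|\le t(a)/5$ implies $t_{P_x}(a)\ge t(x)/4$.
Therefore
\[
 \int_I\mathbf 1_{P_x}(a)\,dx\le2t(a),\qquad
 \int_I\mathbf 1_{P_x}(a)\frac{dx}{t(x)}\le3,\qquad
 \int_It_{P_x}(a)\frac{dx}{t(x)}\ge\frac{t(a)}{10}.
\]
Integrate \eqref{eq:absorb} with $P=P_x$ against $dx/t(x)$.
Since $|P_x|=t(x)$, Tonelli's theorem gives
\[
 \tfrac1{10}J(I)\le2K\epsilon J(I)+\frac{3K}{2\epsilon}M(I).
\]
The choice $\epsilon=1/(40K)$ proves \eqref{eq:JM}.

Dividing \eqref{eq:adm} by $(r-s)^2$ and letting $r\downarrow s$ shows that $(\omega')^2\le4K\omega w$ almost everywhere on $\{\omega>0\}$.
Now fix $0\le s<r$, and put $m=(s+r)/2$, $\Delta=\omega(r)-\omega(s)$ and $\Delta_1=\omega(m)-\omega(s)$.
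We may assume $\Delta>0$.
The left side of \eqref{eq:root} is at most $\Delta^2/\omega(r)$, which is at most $\Delta$.
If $\Delta_1\le\Delta/3$, then $J([s,r])=\Delta-2\Delta_1\ge\Delta/3$, and we are done.
Otherwise convexity gives $\omega'\ge2\Delta/(3(r-s))$ on $[m,r]$, so
\[
 w\ge\frac{\Delta^2}{9K\omega(r)(r-s)^2}\quad\text{almost everywhere on }[m,r].
\]
As $\int_m^rt_{[s,r]}=(r-s)^2/8$, we obtain $J([s,r])\ge\Delta^2/(72K\omega(r))$.
\end{proof}

Next we choose the angular scales.
Assume that $\omega$ is not constant, and let $\Lambda=\sup\omega'$.
If $\Lambda=\infty$, let $j$ range over $\mathbb Z$ and put $\lambda_j=2^j$.
If $\Lambda<\infty$, let $j$ range over the negative integers, and put $\lambda_j=2^j\Lambda$ and $r_0=R$.
For $j$ in its range, let $r_j$ be the smallest positive solution of $\omega'(r)=\lambda_j$.
It exists because $\omega'$ is continuous and $\omega'(0)=0$.
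Set
\[
 Q_j=[r_j,r_{j+1}),\qquad\ell_j=|Q_j|,\qquad S_j=[r_{j-3},r_j].
\]
The intervals $Q_j$ partition $\{r:\omega'(r)>0\}$.
We have $w(Q_j)=\lambda_j$, and $\lambda_j\le\omega'\le2\lambda_j$ on $Q_j$.

\begin{lemma}\label{lem:scales}
For every $j$ in its range, $\ell_j\lesssim\ell_{j-1}$, $r_{j+1}\lesssim r_j$ and $\lambda_j\ell_j\lesssim M(S_j)$.
In particular, every $\ell_j$ is finite.
\end{lemma}

\begin{proof}
For $0<T<\ell_j$, the interval $I_T=[r_j-T,r_j+T]$ lies in $(-r_{j+1},r_{j+1})$, so $w(I_T)\le4\lambda_j$.
If also $T\ge2\ell_{j-1}$, then $t_{I_T}\ge T/2$ on $Q_{j-1}$, so $J(I_T)\ge T\lambda_j/4$.
Put $\epsilon=1/(128K)$.
For such $T$, \eqref{eq:adm} and Cauchy--Schwarz give
\[
 \tfrac12\sqrt{T\lambda_j}\le\sqrt K\int_{I_T}\sqrt w
 \le\sqrt{8K\epsilon T\lambda_j}+\sqrt{2KT\,w(I_T\setminus I_{\epsilon T})}.
\]
The first term on the right is $\frac14\sqrt{T\lambda_j}$.
Hence $w(I_T\setminus I_{\epsilon T})\ge\lambda_j/(32K)$.

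Let $n=\lfloor128K\rfloor$, and suppose that $\ell_j>2\epsilon^{-n}\ell_{j-1}$.
The choices $T=2\epsilon^{-i}\ell_{j-1}$, $0\le i\le n$, give $n+1$ disjoint sets $I_T\setminus I_{\epsilon T}$ inside the largest $I_T$.
Their total mass exceeds $4\lambda_j$, which is impossible.
This proves the first estimate.
The second follows from $r_{j+1}=r_j+\ell_j$ and $\ell_{j-1}\le r_j$.
For the third, restrict the integral \eqref{eq:tent} for $S_j$ to $Q_{j-2}$ to get
\[
 M(S_j)\gtrsim J(S_j)\ge\lambda_{j-2}\min\{\ell_{j-3},\ell_{j-1}\}\gtrsim\lambda_j\ell_j .\qedhere
\]
\end{proof}

For $0\le r<R$ and $0\le\eta\le1$, define
\[
 \alpha_j(r)=\Big(\lambda_j\ell_j\,\frac{M(S_j\cap[0,r])}{M(S_j)}\Big)^{1/2},
 \qquad A(r,\eta)=\omega(r)-\omega(r-\eta r).
\]
The amplitude $\alpha_j$ rises from $0$ to $\sqrt{\lambda_j\ell_j}$ as $r$ crosses $S_j$, and is constant afterwards.

\begin{lemma}\label{lem:amp}
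For $0\le s\le r<R$ and $0\le\eta\le1$,
\begin{align}
 \sum_j\big(\alpha_j(r)-\alpha_j(s)\big)^2&\lesssim J([s,r]),\label{eq:rad}\\
 \sum_j\alpha_j(r)^2\min\{1,\eta r_j/\ell_j\}&\asymp A(r,\eta).\label{eq:ang}
\end{align}
\end{lemma}

\begin{proof}
Additivity of $\Gamma$, the triangle inequality and Lemma~\ref{lem:scales} give
$(\alpha_j(r)-\alpha_j(s))^2\lesssim M(S_j\cap[s,r])$.
Almost every point lies in at most three of the $S_j$.
By \eqref{eq:M} and \eqref{eq:JM}, the right sides therefore sum to at most $3M([s,r])\le12J([s,r])$.
This proves \eqref{eq:rad}.

If $\omega'(r)=0$, both sides of \eqref{eq:ang} vanish.
Otherwise $r\in Q_n$ for some $n$.
Put $\tau_j=\lambda_j\min\{\ell_j,\eta r_j\}$.
The $j$th term in \eqref{eq:ang} is at most $\tau_j$, equals $\tau_j$ for $j\le n$, and vanishes for $j\ge n+4$.
Lemma~\ref{lem:scales} gives $\tau_j\lesssim\tau_{j-1}$, so the sum is comparable to $\sum_{j<n}\tau_j$.

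The set $Q_j\cap[r-\eta r,r]$ lies in $[b-\eta b,b]$ with $b=\min\{r,r_{j+1}\}$.
Its length is thus at most $\min\{\ell_j,\eta r_{j+1}\}$, and
\[
 A(r,\eta)=\int_{r-\eta r}^r\omega'\le\sum_{j\le n}2\lambda_j\min\{\ell_j,\eta r_{j+1}\}\lesssim\sum_{j<n}\tau_j .
\]
On the other hand, if $j<n$ and $a\in Q_{j-1}$, then $r-a\ge\ell_j$ and $r\ge r_j$.
Hence
\[
 A(r,\eta)=\int_0^r\min\{\eta r,r-a\}\,w(a)\,da
 \ge\sum_{j<n}\lambda_{j-1}\min\{\eta r_j,\ell_j\}=\frac12\sum_{j<n}\tau_j .\qedhere
\]
\end{proof}

The next lemma splits the Jensen gap into a radial and an angular part.

\begin{lemma}\label{lem:split}
Let $x=re$ and $y=se'$, where $e,e'$ are unit vectors and $0\le s\le r<R$.
Put $\rho=(r+s)/2$ and $\eta=1-|e+e'|/2$.
Then $4\eta\le|e-e'|^2\le8\eta$, and
\[
 J_\omega(x,y)\asymp J([s,r])+A(\rho,\eta).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|e-e'|^2=4\eta(2-\eta)$.
For the second, assume $r>0$ and let $m=|x+y|/2$.
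The identity $x+y=s(e+e')+(r-s)e$ gives $m\le\rho-s\eta$.
Also $\rho^2-m^2=rs|e-e'|^2/4\le2rs\eta$ and $\rho+m\ge r/2$.
Thus
\[
 s\eta\le\rho-m\le4s\eta\le4\rho\eta .
\]
The function $g(\tau)=\omega(\rho)-\omega(\rho-\tau)$ is concave and nondecreasing on $[0,\rho]$, with $g(0)=0$ and $g(\rho\eta)=A(\rho,\eta)$.
Consequently
\[
 J_\omega(x,y)=J([s,r])+2g(\rho-m),\qquad
 \frac s\rho A(\rho,\eta)\le g(\rho-m)\le4A(\rho,\eta).
\]
It remains to show that $A(\rho,\eta)\lesssim J([s,r])$ when $s/r$ is below a positive constant depending on $K$.
Since $w$ is even, Lemma~\ref{lem:line} gives
\[
 2v(r)=J([-r,r])\lesssim M([-r,r])=4M([0,r])
 \le8M([0,s])+8M([s,r])\lesssim J([0,s])+J([s,r]).
\]
By convexity, $J([0,s])\le v(s)\le(s/r)v(r)$.
For small $s/r$ this term can be absorbed on the left, and then $A(\rho,\eta)\le v(r)\lesssim J([s,r])$.
\end{proof}

We now place the scales in orthogonal components, in the spirit of Assouad's embedding \cite{Assouad}.

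\begin{lemma}\label{lem:embed}
On the open ball of radius $R$ in any Euclidean space, there is a continuous map $\psi$ into a separable Hilbert space with
\[
 |\psi(x)|^2=\omega(|x|),\qquad|\psi(x)-\psi(y)|^2\asymp J_\omega(x,y).
\]
If $\nu=\operatorname{ess\,inf}w>0$, then one orthogonal component of $\psi(x)$ is a fixed positive multiple of $x$.
\end{lemma}

\begin{proof}
For constant $\omega$, take $\psi=\sqrt\omega$.
Otherwise let $G_j$ be a feature map, with values in a separable Hilbert space, of the Gaussian kernel $\exp(-r_j|e-e'|^2/\ell_j)$ on the unit sphere.
In the notation of Lemma~\ref{lem:split}, $|G_j(e)|=1$ and $|G_j(e)-G_j(e')|^2\asymp\min\{1,\eta r_j/\ell_j\}$.
Define
\[
 \Psi_0(re)=\Big(\Gamma_{[0,r]},\ \big(\alpha_j(r)G_j(e)\big)_j\Big).
\]
We have $\Psi_0(0)=0$, and the components are square summable by \eqref{eq:rad} with $s=0$.
By \eqref{eq:JM} and Lemma~\ref{lem:amp},
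\[
 |\Psi_0(re)-\Psi_0(\rho e)|^2+|\Psi_0(\rho e')-\Psi_0(se')|^2\lesssim J([s,r]),
 \qquad|\Psi_0(\rho e)-\Psi_0(\rho e')|^2\asymp A(\rho,\eta).
\]
Here we used that $J$ is monotone under inclusion, by \eqref{eq:tent}.
Put $D=|\Psi_0(x)-\Psi_0(y)|$.
The triangle inequality gives both
\[
 D^2\lesssim J([s,r])+A(\rho,\eta)\qquad\text{and}\qquad A(\rho,\eta)\lesssim D^2+J([s,r]).
\]
The first component of $\Psi_0$ gives $D^2\ge M([s,r])\gtrsim J([s,r])$.
Lemma~\ref{lem:split} now yields $D^2\asymp J_\omega(x,y)$.

The function $\omega(r)-\nu r^2/2$ is even and convex, so $J_\omega(x,y)\ge\nu|x-y|^2/4$.
Hence $\Psi(x)=(\sqrt\nu\,x,\Psi_0(x))$ also satisfies $|\Psi(x)-\Psi(y)|^2\asymp J_\omega(x,y)$.
In particular $|\Psi(x)|^2\lesssim J_\omega(x,0)\le\omega(|x|)$.
Choose $\gamma>0$, depending only on $K$, so that $\gamma^2|\Psi(x)|^2\le\omega(|x|)/2$ for all $x$, and set
\[
 \zeta(x)=\sqrt{\omega(|x|)-\gamma^2|\Psi(x)|^2},\qquad\psi=(\gamma\Psi,\zeta).
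\]
Then $|\psi(x)|^2=\omega(|x|)$, and the lower distance bound is inherited from $\Psi$.
On the convex cone $0\le b\le a/\sqrt2$, the partial derivatives of $\sqrt{a^2-b^2}$ are bounded in absolute value by $\sqrt2$ and $1$.
Thus \eqref{eq:root} and Lemma~\ref{lem:split} give
\[
 |\zeta(x)-\zeta(y)|\le\sqrt2\,\big|\sqrt{\omega(r)}-\sqrt{\omega(s)}\big|+\gamma|\Psi(x)-\Psi(y)|
 \lesssim\sqrt{J_\omega(x,y)} .
\]
This proves the upper bound.
Continuity of $\psi$ follows from that bound and the continuity of $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\psi_i$ be the map of Lemma~\ref{lem:embed} for $\omega_i$, and put $\varphi(\bc)=(\psi_i(f_i(\bc)))_i$.
This is a Borel map into a separable Hilbert space, with $|\varphi|^2=h$ and
\[
 |\varphi(\bc_1)-\varphi(\bc_2)|^2\asymp\sum_iJ_{\omega_i}\big(f_i(\bc_1),f_i(\bc_2)\big).
\]
Integration over $\Omega$ gives \eqref{eq:two} for the kernel \eqref{eq:local}.
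If $\omega_i$ is strictly convex, then so is $x\mapsto\omega_i(|x|)$, and $J_{\omega_i}(x,y)>0$ for $x\ne y$.
This gives the injectivity statement.
If $h$ and the $f_i$ are continuous, then every component of $\varphi$ is continuous, and so is $|\varphi|$.
Along a convergent sequence in $\cD$, the values of $\varphi$ therefore converge weakly and their norms converge to the norm of the limit.
Hence they converge strongly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $\bb\succeq0$ with $|\bb|<R$, use the constant state $(0,\bb^2)$ to define $\psi(\bb)=(2/(\theta|\Omega|))^{1/2}\Phi(0,\bb^2)$.
Then \eqref{eq:two} gives
\begin{equation}\label{eq:nec}
 \|\psi(\bb)\|^2=\omega(|\bb|),\qquad
 2C^{-1}J_\omega(\bb,\bb')\le\|\psi(\bb)-\psi(\bb')\|^2\le2CJ_\omega(\bb,\bb').
\end{equation}
In particular $J_\omega(\bb,\bb')\ge0$.
Since $d\ge2$, there are orthogonal positive semidefinite matrices $e,e'$ of norm one.
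Nonnegativity of $J_\omega(se,re)$ and continuity show that $\omega$ is convex on $[0,R)$.
Nonnegativity of $J_\omega(re,re')$ gives $\omega(r)\ge\omega(r/\sqrt2)$, and iteration gives $\omega(r)\ge\omega(0)$.
So $\omega$ is nondecreasing on $[0,R)$ and convex on $(-R,R)$.

Fix $0\le s<r<R$, and divide $[s,r]$ into $n$ equal intervals.
Let $w_n$ be the step function whose value on each such interval $[a,b]$ is $(\omega'_+(b)-\omega'_+(a))/(b-a)$, where $\omega'_+$ is the right derivative.
By \eqref{eq:tent}, $J([a,b])\le(b-a)^2w_n/2$.
The triangle inequality and \eqref{eq:nec} give $\|\psi(re)-\psi(se)\|\le\sqrt C\int_s^r\sqrt{w_n}$.
We have $w_n\to w$ almost everywhere, and $\int_s^rw_n$ does not depend on $n$.
The functions $\sqrt{w_n}$ are thus bounded in $L^2$, hence uniformly integrable.
Passing to the limit,
\begin{equation}\label{eq:length}
 \|\psi(re)-\psi(se)\|\le\sqrt C\int_s^r\sqrt w ,
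\end{equation}
and the same holds for $e'$.
By \eqref{eq:nec}, the two terms on the left of \eqref{eq:adm} are at most $\frac12C^2(\int_s^r\sqrt w)^2$ and $C(\int_s^r\sqrt w)^2$, respectively.

By evenness, only intervals $[-s,r]$ with $0<s\le r$ remain.
The bound for the second term carries over, since $\omega(-s)=\omega(s)$.
For the first, convexity gives $J_\omega(re,re')=2v(r)-2v(r/\sqrt2)\ge v(r)/2$.
Applying \eqref{eq:length} from the origin along both rays, we find
\[
 J_\omega(-s,r)\le2v(r)\le4J_\omega(re,re')\le2C\|\psi(re)-\psi(re')\|^2
 \le8C^2\Big(\int_0^r\sqrt w\Big)^2 .
\]
Thus \eqref{eq:adm} holds with $K=9C^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Here $\omega'$ is locally absolutely continuous, and $w(a)$ may be taken to be a nondecreasing function of $|a|$.
So $U=I\cap\{w>\lambda\}$ consists of at most two intervals, each containing an endpoint of $I$.
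It follows that $\int_Ut_I\le|U|^2/2$.
Integrating in $\lambda$ gives
\[
 J(I)\le\tfrac12M(I)\le\tfrac12\Big(\int_I\sqrt w\Big)^2 .
\]
For $r\ge0$ we also have $\omega'(r)^2=2\int_0^r\omega'w\le2w(r)\omega(r)$.
By evenness, $|(\sqrt{\omega+\epsilon})'|\le\sqrt{w/2}$ on $(-R,R)$ for every $\epsilon>0$.
Integrating over $I$ and letting $\epsilon\to0$ bounds the second term in \eqref{eq:adm} by $\frac12(\int_I\sqrt w)^2$.
\end{proof}

\section{Proof of Theorems~\ref{thm:all} and~\ref{thm:rec} and Proposition~\ref{prop:kpca}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) For an energy-compatible kernel, a constant state $(0,\bc)$ satisfies $\|\Phi(0,\bc)\|^2=\theta|\Omega|h(\bc)/2$.
Hence $h\ge0$, and every zero of $h$ gives a state that is mapped to the origin.
Injectivity allows at most one zero.
Conversely, the map \eqref{eq:elem} satisfies $|\varphi|^2=h$.
It vanishes only at the zero of $h$, if there is one.
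Elsewhere $\sqrt{\bc}$ is the ratio of its two components, so $\varphi$ is injective.

(b) If $\varphi(\bc_n)$ converges in $H$, then $h(\bc_n)$ is bounded, so the $\bc_n$ lie in a compact subset of $\cD$.
Every limit point is mapped to $\lim\varphi(\bc_n)$, and by injectivity there is only one limit point.
Thus $\varphi(\cD)$ is closed and $\varphi^{-1}$ is continuous on it.
Now let $(\bu_n,\bc_n)$ be a Cauchy sequence in $\cF$.
Then $\bu_n\to\bu$ and $\varphi(\bc_n)\to g$ in $L^2$.
A subsequence converges almost everywhere, so $g$ takes values in $\varphi(\cD)$ almost everywhere.
The field $\bc=\varphi^{-1}(g)$ is measurable, and $h(\bc)=|g|^2$ is integrable.
Hence $(\bu,\bc)\in\cF$ is the limit.
Finally, $\cF$ is separable because it is isometric to a subset of $L^2(\Omega;\R^d\oplus H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Applying $\cR$ to the image of a constant state $(0,\bc)$ gives $|f(\bc)|^2\le\frac\theta2\|\cR\|^2h(\bc)$.
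So $\delta>0$ and $\|\cR\|^2\ge2/(\theta\delta)$.
Conversely, if $\delta>0$, then \eqref{eq:opt} is well defined and $|\varphi|^2=h$.
One orthogonal component of $\Phi(\bq)$ is $(\theta\delta/2)^{1/2}f(\bc)$.
Projecting onto it and rescaling gives an operator $\cR$ with $\|\cR\|^2\le2/(\theta\delta)$.

Let $\tilde\varphi$ define another local kernel attaining equality.
Applying its reconstruction operator to finite linear combinations of images of constant states gives
\[
 \delta\Big|\sum_n\xi_nf(\bc_n)\Big|^2\le\Big|\sum_n\xi_n\tilde\varphi(\bc_n)\Big|^2
 \qquad(\xi_n\in\R,\ \bc_n\in\cD).
\]
So $\langle\tilde\varphi(\bc_1),\tilde\varphi(\bc_2)\rangle-\delta f(\bc_1)\cdot f(\bc_2)$ is a positive-definite kernel with diagonal $h-\delta|f|^2$.
Cauchy--Schwarz for this kernel gives $\langle\tilde\varphi(\bc_1),\tilde\varphi(\bc_2)\rangle\le\langle\varphi(\bc_1),\varphi(\bc_2)\rangle$.
Since $|\tilde\varphi|=|\varphi|$, we obtain $|\tilde\varphi(\bc_1)-\tilde\varphi(\bc_2)|^2\ge|\varphi(\bc_1)-\varphi(\bc_2)|^2$.
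Integration over $\Omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kpca}]
If $\operatorname{ess\,inf}\omega_i''>0$, then by Lemma~\ref{lem:embed} one orthogonal component of $\Phi(\bq)$ is a fixed positive multiple of $f_i(\bc)$.
This proves the first claim.

For the second, write $\Pi_n\Phi(\bq)=2^{-1/2}(\hat{\bu},\sqrt\theta\,g)$.
Consider the function $(x,\bc')\mapsto|\varphi(\bc')-g(x)|$, extended by $+\infty$ for $\bc'\notin\cD$.
It is Lebesgue$\,\otimes\,$Borel measurable.
Its sublevel sets in $\bc'$ are compact, because $\varphi$ is continuous and $h=|\varphi|^2$ has compact sublevel sets.
It is therefore lower semicontinuous in $\bc'$ and attains its minimum.
On a complete $\sigma$-finite measure space, a jointly measurable function with these two properties has a measurable selection of minimizers \cite[Corollary~14.34 and Theorem~14.37]{RW}.
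Call it $\hat{\bc}$.

Since $|\varphi(\hat{\bc})-g|\le|\varphi(\bc)-g|$ pointwise, the state $\hat{\bq}=(\hat{\bu},\hat{\bc})$ lies in $\cF$.
By construction it minimizes the distance to $\Pi_n\Phi(\bq)$.
Comparing with $\bq$ and using the triangle inequality gives $d_k(\bq,\hat{\bq})\le2\|\Phi(\bq)-\Pi_n\Phi(\bq)\|$.
The stated bound now follows from \eqref{eq:two} and Pythagoras' theorem.
Finally, the $\mu$-average of $\|\Phi-\Pi_n\Phi\|^2$ is the trace of the covariance on the kernel of $\Pi_n$, which equals $\sum_{j>n}\sigma_j^2$.
\end{proof}

\end{document}
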